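# Bootstrap confidence intervals in functional regression and rectifiability of the projected design

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper identifies the designs on which the wild bootstrap with an oversmoothed kernel pilot is valid in functional regression. The semi-metric is the Euclidean distance between finitely many scores, small ball probabilities are of order $r^u$, and the main bandwidth is of order $n^{-1/(u+2)}$. The covariates are polynomially β-mixing and the errors are exogenous. For the usual continuous kernels with compact support, the bootstrap is valid at almost every curve, for all linear operators and all such pairs of bandwidths, if and only if $u$ is an integer and the design is $u$-rectifiable. Necessity also covers the uniform kernel. For non-integer $u$, failure already occurs under mild oversmoothing. For one Ahlfors regular score with $u<1$, it occurs under every power-law pilot.

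**MSC 2020 subject classifications:** 62G08, 62G09, 62G20, 28A75.

**Keywords and phrases:** Functional data, wild bootstrap, fractal design, rectifiability, tangent measures.

## 1. Introduction

A kernel estimator computed with a rate-optimal bandwidth may have a bias as large as its standard deviation. The classical remedy is to resample around a second, oversmoothed estimator, so that the bootstrap reproduces the bias together with the noise (see Härdle and Marron, 1991 [5], and Cao, 1991 [1]). Ferraty, Van Keilegom and Vieu (2010) [4] carried this device to functional predictors. Raña, Aneiros, Vilar and Vieu (2016) [11] extended it to α-mixing samples, and Krebs (2018) [6] to ergodic data with functional response.

The theory in [11] is meant to include fractal processes, whose small ball probabilities behave like $r^u$. For these, Assumption (H6) of [11] allows a main bandwidth $h$ as large as $n^{-1/(u+2)}$, which is the order at which the bias matters. At this order, Assumption (H16) of [11] requires the pilot bandwidth $b$ to satisfy both $h=O(b^{1+u})$ and $b^{1+\lambda}=o(h)$, for some $\lambda\le1$. This forces $u<1$. Hence, among fractal processes, the theorem can deal with a non-negligible bias only in fractional dimension. It also imposes regularity conditions, (H12)–(H14), that involve the regression operator and the design together. One would like to replace them by smoothness of the operator alone.

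The aim of this paper is to show that this cannot be done, even for linear operators, and to locate the boundary. We work with semi-metrics based on finitely many scores, under the sampling and kernel conditions of Section 3.1. Validity for all oversmoothed pilots then forces the design to be carried by countably many smooth manifolds. For continuous kernels the converse holds, with no smoothness of the design density. On such designs the bias is negligible. So, at almost every curve where the bootstrap is valid for all pilots, it has no bias to correct.

The proofs use tangent measures (Preiss, 1987 [10]). The closest geometric result is due to Mattila and Preiss (1995) [9], who deduced rectifiability when balls are asymptotically balanced about their centres; see Villa (2022) [14] for a quantitative counterpart. In statistical terms, their hypothesis says that the bias vanishes. Ours says only that the bootstrap estimates it correctly, and the main new step is the corresponding rigidity statement, Lemma 6.3. We borrow the touching-ball argument of Marstrand (1964) [7], as well as the expansion at infinity and the connectedness argument of [9, 10].

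Section 2 presents the model and Section 3 the main results. Section 4 gives two examples, and Section 5 some open questions. Lemmas and proofs are in Sections 6 and 7.

## 2. The model and the estimator

We observe a sample $\mathcal S=\{(\boldsymbol\chi_i,Y_i)\}_{i=1}^n$ from the model
$$Y_i=m(\boldsymbol\chi_i)+\varepsilon_i .$$
The semi-metric is the Euclidean distance between $D$ fixed linear scores of the curves. This covers the projection semi-metric (4.3) of [11] with given directions. It also covers derivative-based semi-metrics when the curves span a finite-dimensional space, as in Model 1 of [11].

We identify a curve with its scores and denote by $\mu$ the law of $\boldsymbol\chi_i$ on $\mathbb R^D$. We write $F_\chi(r)=\mu(B(\chi,r))$, where balls are closed. A linear operator is $m(x)=\omega\cdot x$, and $\omega$ is its slope. The estimator is
$$\widehat m_h(\chi)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K(|\boldsymbol\chi_i-\chi|/h)}{\sum_lK(|\boldsymbol\chi_l-\chi|/h)},$$
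with $0/0=0$. Its population version is
$$T_r\psi(x)=\frac1{f_r(x)}\int K(|y-x|/r)\psi(y)\,\mu(dy),\qquad f_r(x)=\int K(|y-x|/r)\,\mu(dy).$$
The bias for a linear operator is $\omega\cdot M_h(\chi)$, where $M_r(x)=T_r\mathrm{id}(x)-x$ is the mean shift (see Cheng, 1995 [2]).

Asymptotic normality of $\widehat m_h(\chi)$ was obtained by Ferraty, Mas and Vieu (2007) [3]. Schafgans and Zinde-Walsh (2026) [13] established it for singular designs, including fractal ones, and removed the bias by undersmoothing. Our concern is the case where the bias is left to the bootstrap.

## 3. Asymptotic theory

### 3.1. Assumptions

- **(A1)** For some $u>0$ and $\mu$-almost every $\chi$,
$$0<\liminf_{r\to0}r^{-u}F_\chi(r)\le\limsup_{r\to0}r^{-u}F_\chi(r)<\infty .$$
- **(A2)** The process $\{\boldsymbol\chi_i\}$ is strictly stationary, with β-mixing coefficients $\beta(l)\le Cl^{-a}$. For some $\gamma\in(0,1]$ and almost every $\chi$,
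$$\sup_{i\ne j}P\big(\boldsymbol\chi_i,\boldsymbol\chi_j\in B(\chi,r)\big)=O(F_\chi(r)^{1+\gamma}).$$
Moreover, $a>\max\{u+2,\,1+1/\gamma\}$.
- **(A3)** $\varepsilon_i=\sigma(\boldsymbol\chi_i)\eta_i$, where $\sigma$ is continuous and positive. The $\eta_i$ are i.i.d., independent of the covariates, with mean 0 and variance 1.
- **(A4)** $K$ vanishes on $(1,\infty)$, is positive on $[0,1)$, and is nonincreasing and continuously differentiable on $[0,1]$. In addition,
$$\int_0^1K(t)\,t^{u+\mathrm i\tau}dt\ne0\quad\text{for all }\tau\in\mathbb R.\tag{3.1}$$

Independent covariates satisfy (A2), so the negative results below are not caused by dependence.

Assumption (A4) allows both $K(1)>0$, as in the theory of [11], and $K(1)=0$, as in its numerical work. Condition (3.1) holds for $(1-t^2)^p$, $p=0,1,2,\dots$, because the Beta function has no zeros there. It also holds whenever $K$ is concave on $[0,1]$. Indeed, $u+1+\mathrm i\tau$ times the integral equals
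$$K(1)+\int_0^\infty e^{-\mathrm i\tau s}e^{-(u+2)s}|K'(e^{-s})|\,ds .$$
Unless $K$ is uniform, the imaginary part is nonzero for $\tau\neq0$, since it is, up to sign, the sine transform of a function that decreases strictly where it is positive.

We call deterministic bandwidths $h=h_n$ and $b=b_n$ *admissible* if
$$nh^{u+2}\asymp1,\qquad b\to0,\qquad h/b\to0 .$$

If $u$ is an integer, let $R$ be a countable union of $u$-dimensional $C^1$ submanifolds with the largest possible $\mu$-measure. Otherwise let $R=\emptyset$. The design is *$u$-rectifiable* if $\mu(R)=1$. Every absolutely continuous design satisfies (A1) with $u=D$ and is rectifiable.

### 3.2. The bootstrap procedure

We study the wild bootstrap of [4, 11].

**Step 1:** Compute $\widehat\varepsilon_i=Y_i-\widehat m_b(\boldsymbol\chi_i)$.

**Step 2:** Put $Y_i^*=\widehat m_b(\boldsymbol\chi_i)+\widehat\varepsilon_iV_i$, where the $V_i$ are i.i.d., independent of $\mathcal S$, with mean 0 and variance 1.

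**Step 3:** Put $\widehat m^*_{hb}(\chi)=\sum_iW_iY_i^*$.

The bootstrap is *valid at $\chi$* if
$$\sup_y\Big|P^{\mathcal S}\big(\widehat m^*_{hb}(\chi)-\widehat m_b(\chi)\le y\big)-P\big(\widehat m_h(\chi)-m(\chi)\le y\big)\Big|\to0$$
in probability, where $P^{\mathcal S}$ is probability given the sample. This is weaker than the almost sure conclusion of Theorem 3.1 in [11]. If $q_p^*$ denotes the quantiles of the bootstrap error, the confidence interval is
$$I^*=[\widehat m_h(\chi)-q^*_{1-\alpha/2},\ \widehat m_h(\chi)-q^*_{\alpha/2}].$$

### 3.3. Asymptotic results

**Theorem 3.1.** *Assume (A1)–(A4).*

*(i) For almost every $\chi\notin R$, there are admissible bandwidths for which the bootstrap is invalid at $\chi$ for every linear operator whose slope lies outside a certain hyperplane.*

*(ii) For almost every $\chi\in R$, and every Lipschitz $m$ differentiable at $\chi$, the bias $T_hm(\chi)-m(\chi)$ is $o(h)$. If $K(1)=0$, the bootstrap is moreover valid at $\chi$ for all admissible bandwidths.*

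*In particular, if $K(1)=0$, the bootstrap is valid at almost every curve for all linear operators and all admissible bandwidths if and only if $u$ is an integer and $\mu$ is $u$-rectifiable.*

In fractional dimension, the failure cannot be blamed on extreme pilots.

**Theorem 3.2.** *Assume (A1)–(A4) with $u$ not an integer, and fix $\ell>0$ and $\theta\in(0,1)$. Then the bandwidths in Theorem 3.1(i) can be chosen so that $h(\log n)^\ell\le b\le h^\theta$ for large $n$.*

In both theorems the bandwidths may depend on $\chi$. By (6.2) below, multiplying the slope by a large constant makes the lower limit of the coverage of $I^*$ as small as desired.

In the range $u<1$ singled out by [11], and with one score, every regular choice of bandwidths fails. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 3.3.** *Assume (A2)–(A4), $D=1$ and $0<u<1$. Suppose that $C^{-1}r^u\le F_x(r)\le Cr^u$ for all $x\in\operatorname{supp}\mu$ and $r\le1$. Take any admissible bandwidths with $b_{n+1}/b_n\to1$. Then, at almost every $\chi$, the bootstrap is invalid for every slope $\omega\neq0$, and*
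$$\liminf_{n\to\infty}P(m(\chi)\in I^*)\le\Phi\big(z_\alpha-c|\omega|/\sigma(\chi)\big),$$
*where $c>0$ depends on neither $\chi$ nor $\omega$.*

## 4. Two examples

### 4.1. Cantor amplitudes

Let $\boldsymbol\chi_i(t)=a_ig(t)$, where $g$ is a smooth curve of unit $L^2$ norm and the $a_i$ are i.i.d. with the Cantor distribution. Use the $L^2$ distance, Gaussian errors, the uniform kernel and $m(\chi)=\omega\int\chi g$ with $\omega\ne0$. Here $u=\log2/\log3$.

The bandwidths $h=n^{-1/(u+2)}$ and $b=h^\theta$, with $1/2<\theta\le1/(1+u)$, satisfy (H6) and (H16) of [11] with $\lambda=1$ and $p$ large. Yet Theorem 3.3 shows that the bootstrap fails at almost every curve. Thus the remaining regularity assumptions of [11] cannot be traded for smooth curves, a linear operator and independent data.

### 4.2. A fractal design tuned to the pilot

One might expect Theorem 3.3 to hold in every fractional dimension. It does not, so "some bandwidths" cannot be replaced by "all bandwidths" in Theorems 3.1 and 3.2.

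Fix $\theta\in(0,1)$ and put $q=\theta^{-1/2}$. Let $\mu$ be the law on $\mathbb R^4$ of the scores
$$\sum_{l\ge1}d_{il}3^{-l},\qquad i=0,1,2,3,$$
with independent digits. The digit $d_{il}$ is uniform on $\{0,2\}$ if $\lfloor\log_ql\rfloor\equiv i \pmod 4$, and uniform on $\{0,1,2\}$ otherwise. Every charged triadic cube of side $3^{-l}$ has mass $54^{-l}$, so (A1) holds with $u=3+\log2/\log3$.

**Proposition 4.1.** *For this design, assume (A2)–(A4) with $K(1)=0$, and take $h=n^{-1/(u+2)}$ and $b=h^\theta$. At almost every $\chi$, the bootstrap is valid for every Lipschitz $m$ differentiable at $\chi$, although $\limsup_n|M_h(\chi)|/h>0$.*

Here the bootstrap does correct a bias of the same order as the noise. The reason is that each direction that is irregular at scale $h$ is uniform at scale $b$.

## 5. Concluding remarks

Under (A1)–(A4), a validity theorem for all oversmoothed pilots extends at most to rectifiable designs, and for continuous kernels it extends to all of them.

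We have not proved the converse for kernels with $K(1)>0$, and we do not know whether (3.1) is needed. Estimated projection directions are not covered. Neither are infinite-dimensional semi-metrics, since the proofs use compactness of the set of bias directions.

## 6. Some technical lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line. For a Radon measure $\nu$, put $\nu_{z,r}(E)=\nu(z+rE)$. We write $T_r^\nu$, $f_r^\nu$ and $M_r^\nu$ for the quantities of Section 2 computed from $\nu$. Convergence of measures is tested on continuous functions with compact support.

The set $\operatorname{Tan}(\mu,x)$ of tangent measures consists of the nonzero limits of $c_j\mu_{x,r_j}$, with $c_j>0$ and $r_j\to0$. A measure is *flat* if it is a multiple of Lebesgue measure on a $u$-dimensional subspace. Besides the Lebesgue–Besicovitch density theorem, we use three known facts.

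- **(F1)** For almost every $x$, if $\nu\in\operatorname{Tan}(\mu,x)$ and $z\in\operatorname{supp}\nu$, then $\nu_{z,1}\in\operatorname{Tan}(\mu,x)$ (Mattila, 1995 [8], Theorem 14.16).
- **(F2)** Under (A1), $R$ coincides up to a null set with the set of points at which all tangent measures are flat ([8], Theorem 16.7, applied to restrictions of $\mu$).
- **(F3)** If a finite measure on $\mathbb R$ has a nowhere vanishing Fourier transform, and its convolution with a bounded function is zero almost everywhere, then that function is zero almost everywhere. This is Wiener's theorem (Rudin, 1991 [12], Chapter 9), after convolving the measure with a Gaussian density.

The first lemma reduces validity to a deterministic condition. Put
$$s_n^2=\frac{\sigma^2(\chi)\int K^2(|y-\chi|/h)\,\mu(dy)}{nf_h(\chi)^2}\asymp h^2,\qquad \delta_n=(T_h-I)(T_b-I)m(\chi).$$

**Lemma 6.1.** *Assume (A1)–(A4), and let $\chi$ satisfy the conditions in (A1) and (A2). For Lipschitz $m$ and admissible bandwidths, the bootstrap is valid at $\chi$ if and only if*
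$$\delta_n=o(h).\tag{6.1}$$
*In all cases,*
$$P(m(\chi)\in I^*)=\Phi(z_\alpha-|\delta_n|/s_n)-\Phi(-z_\alpha-|\delta_n|/s_n)+o(1).\tag{6.2}$$

*Proof.* If $|\psi|\le1_{B(\chi,r)}$, the covariance of $\psi(\boldsymbol\chi_i)$ at lag $l\ge1$ is $O(\min\{r^{u(1+\gamma)},l^{-a}\})$. Since $a>1+1/\gamma$, for small $r$ and any $\mathcal I\subset\{1,\dots,n\}$,
$$\operatorname{Var}\sum_{i\in\mathcal I}\psi(\boldsymbol\chi_i)\le Cnr^u.\tag{6.3}$$
As $nh^u\asymp h^{-2}$, it follows that $\max_iW_i=O_P(h^2)$ and that $\sum W_i^2\sigma^2(\boldsymbol\chi_i)/s_n^2\to1$ in probability. The functions $\psi=m$ and $\psi=T_bm$ oscillate by $O(b)$ on $B(\chi,h)$, so for both of them (6.3) gives
$$\sum_iW_i\psi(\boldsymbol\chi_i)=T_h\psi(\chi)+O_P(bh).\tag{6.4}$$

We next show that the pilot error $e=\widehat m_b-T_bm$ satisfies
$$e(\chi)^2+\sum_iW_ie(\boldsymbol\chi_i)^2=o_P(h^2).\tag{6.5}$$
With probability tending to one, the denominator of $\widehat m_b(x)$ is of exact order $nb^u$ for all $x\in B(\chi,h)$, and that of $W_i$ is of exact order $nh^u$. We work on this event. Given the covariates, the part of $e(x)$ due to the errors has second moment at most $C/(nb^u)=o(h^2)$. The other part is bounded by $C\min\{b,|Z(x)|/(nb^u)\}$, where
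$$Z(x)=\sum_lK(|\boldsymbol\chi_l-x|/b)\{m(\boldsymbol\chi_l)-T_bm(x)\}.$$
For fixed $x$ the terms are centred and $O(b)$. By (6.3), every partial sum has second moment $O(b^2nb^u)$. This settles $x=\chi$.

For $x=\boldsymbol\chi_i$, the terms with $|l-i|\le1/h$ contribute $O(b/h)$. The joint law of $\boldsymbol\chi_i$ and the remaining covariates is within $3\beta(\lfloor1/h\rfloor)\le Ch^a$ of the product of their laws, in total variation. Hence
$$E\Big[1_{B(\chi,h)}(\boldsymbol\chi_i)\min\Big\{b^2,\frac{Z(\boldsymbol\chi_i)^2}{(nb^u)^2}\Big\}\Big]\le Ch^u\,\frac{b^2nb^u+b^2h^{-2}}{(nb^u)^2}+Cb^2h^a=o(h^{u+2}).$$
Summing over $i$ and dividing by $nh^u$ proves (6.5).

By Lindeberg's theorem given the covariates, $\sum W_i\varepsilon_i/s_n$ is asymptotically standard normal. With (6.4), the law of the true error is therefore within $o(1)$ of $N((T_h-I)m(\chi),s_n^2)$ in Kolmogorov distance.

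The bootstrap error equals
$$\sum_iW_i\{\widehat m_b(\boldsymbol\chi_i)-\widehat m_b(\chi)\}+\sum_iW_i\varepsilon_iV_i+\sum_iW_i\{m(\boldsymbol\chi_i)-\widehat m_b(\boldsymbol\chi_i)\}V_i .$$
By (6.4) and (6.5), the first sum is $(T_h-I)T_bm(\chi)+o_P(h)$, and the third has conditional variance $O_P(h^2b^2)$. Since $\eta_1^2$ is integrable, $\sum W_i^2\varepsilon_i^2/s_n^2\to1$ and $\max_iW_i|\varepsilon_i|/s_n\to0$ in probability. So Lindeberg's theorem applies to the second sum given $\mathcal S$.

The bootstrap law is thus within $o_P(1)$ of $N((T_h-I)T_bm(\chi),s_n^2)$. The two means differ by $\delta_n$, which gives both statements. ☐

For a linear operator, $\delta_n=\omega\cdot\Delta_{h,b}(\chi)$, where
$$\Delta_{h,b}(x)=T_hM_b(x)-M_b(x).$$
This is an averaged increment of $M_b$. Because $K$ may jump, we differentiate $M_b$ only after averaging over $b$.

Let $\kappa$ be the measure on $(0,1]$ with density $-K'$ and an atom of mass $K(1)$ at 1, so that $K(s)=\int1\{s\le t\}\kappa(dt)$. Call $\nu$ *diffuse at 0* if $0\in\operatorname{supp}\nu$ and $\nu\{|y|=r\}=0$ for every $r\ge0$. For such $\nu$, the function
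$$f(r)=f_r^\nu(0)=(\kappa\otimes\nu)\{(t,y):|y|/t\le r\}$$
is continuous and positive. Define a matrix $A_r$ and a vector $p_r$, for $df$-almost every $r$, by
$$\int\psi A_r\,df=\iint\psi\Big(\frac{|y|}t\Big)\frac{yy^\top}{|y|^2}\,d\kappa\,d\nu,\qquad\int\psi p_r\,df=\iint\psi\Big(\frac{|y|}t\Big)\frac{y}{|y|^2}\,d\kappa\,d\nu,$$
for $\psi\in C_c(0,\infty)$. The last integral converges because $\int|\psi(|y|/t)|\kappa(dt)=O(|y|)$. The matrix $A_r$ is symmetric with trace one. For $\phi\in C_c(0,\infty)$, put
$$Q^\nu(\phi)=\int\phi(r)\,r\,\{A_r-M_r^\nu(0)p_r^\top\}\frac{df(r)}{f(r)}-I\int\phi(r)\,dr .$$

**Lemma 6.2.** *Let $\mu_j\to\nu$, with $\nu$ diffuse at 0. Let $\pi_j$ be probability measures on $B(0,t_j)$, where $t_j\to0$ and $t_j^{-1}\int w\,\pi_j(dw)\to v$. Then*
$$\frac1{t_j}\iint\phi(r)\{M_r^{\mu_j}(w)-M_r^{\mu_j}(0)\}\,\pi_j(dw)\,dr\to Q^\nu(\phi)v .$$
*In particular, $z\mapsto\int\phi(r)M_r^\nu(z)\,dr$ is differentiable at 0, with derivative $Q^\nu(\phi)$.*

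*Proof.* We have the identity
$$M_r^{\mu_j}(w)-M_r^{\mu_j}(0)=-w+\int\Big\{K\Big(\frac{|y-w|}r\Big)-K\Big(\frac{|y|}r\Big)\Big\}\frac{y-M_r^{\mu_j}(0)}{f_r^{\mu_j}(w)}\,\mu_j(dy).\tag{6.6}$$
The kernel is a Lipschitz function plus a multiple of $1_{[0,1]}$. So the absolute value of the term in braces has integral $O(|w|)$ over $r\in\operatorname{supp}\phi$, and it vanishes for $y$ outside a fixed ball.

Since $\nu$ is diffuse at 0, we have $f_r^{\mu_j}(w)\to f(r)$ and $M_r^{\mu_j}(0)\to M_r^\nu(0)$, uniformly in $r\in\operatorname{supp}\phi$ and $|w|\le t_j$. Replacing these two quantities by their limits on the right of (6.6) therefore changes the double integral by $o(t_j)$.

For $\psi\in C_c(0,\infty)$, the function $y\mapsto\int\psi(r)K(|y|/r)\,dr$ is Lipschitz and compactly supported. Away from 0 it has the continuous gradient
$$-\frac y{|y|^2}\int\psi\Big(\frac{|y|}t\Big)\frac{|y|}t\,\kappa(dt).$$
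Apply this with $\psi=\phi/f$ and with the coordinates of $\phi M^\nu_r(0)/f$, and expand to first order in $w$. As $\nu\{0\}=0$, a small ball around the origin contributes arbitrarily little, and the limit is $Q^\nu(\phi)v$. The last statement follows by taking $\mu_j=\nu$ and point masses $\pi_j$. ☐

Call a nonempty set $\mathcal T$ of Radon measures a *regular family* if it has the following two properties.

- It is closed under positive multiples, nonzero limits, and the maps $\nu\mapsto\nu_{z,r}$ with $z\in\operatorname{supp}\nu$.
- For one constant $C$, we have $0<r^{-u}\nu(B(0,r))\le Cs^{-u}\nu(B(0,s))$ for all $\nu\in\mathcal T$ and $r,s>0$.

Each member satisfies $\nu(B(z,r))\asymp r^u$, uniformly in $z\in\operatorname{supp}\nu$ and $r>0$, as one sees by comparison with very large balls. Let $\mathcal W(\nu)$ be the linear span of $\operatorname{supp}\nu$. Then $u\le\dim\mathcal W(\nu)$.

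**Lemma 6.3.** *Assume (A4). Let $\mathcal T$ be a regular family and $\mathcal V$ a subspace of $\mathbb R^D$ such that, for each $\nu\in\mathcal T$:*

*(a) $M_r^\nu(0)\in\mathcal V$ for all but countably many $r$;*

*(b) if $\nu$ is diffuse at 0, then $Q^\nu(\phi)$ vanishes on $\mathcal V$ for all $\phi$.*

*Then, for each $\nu\in\mathcal T$,*
$$\int\psi(|y|)\,y\,\nu(dy)\in\mathcal V\quad\text{whenever the integral converges absolutely.}\tag{6.7}$$
*Moreover, $u=\min_{\nu\in\mathcal T}\dim\mathcal W(\nu)$. Every $\nu$ attaining this minimum is flat and satisfies $\mathcal V\subset\mathcal W(\nu)$.*

*Proof.* Fix $\xi\perp\mathcal V$ and let $N(s)=\int_{B(0,s)}\xi\cdot y\,\nu(dy)$, so that $N(s)/s^{u+1}$ is bounded. By (a), $\int N(rt)\kappa(dt)=0$ for almost every $r$. In logarithmic coordinates this is a convolution equation for $N(s)/s^{u+1}$. The Fourier transform of the convolving measure is
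$$\int t^{u+1+\mathrm i\tau}\kappa(dt)=(u+1+\mathrm i\tau)\int_0^1K(t)t^{u+\mathrm i\tau}dt\ne0 .$$
By (F3) and right continuity, $N=0$. This proves (6.7).

Let $k$ be the minimal dimension, let $\nu$ attain it, and put $\mathcal W=\mathcal W(\nu)$. For $z\in\operatorname{supp}\nu$, the measure $\nu_{z,1}$ and all tangent measures of $\nu$ at $z$ belong to $\mathcal T$ and are carried by $\mathcal W$. By minimality, their supports span $\mathcal W$.

Consequently $\nu$ charges no sphere and no hyperplane of $\mathcal W$. Otherwise, at a density point of such a set, a tangent measure would lie in a hyperplane. In particular, each $\nu_{z,1}$ is diffuse at 0.

*Step 1: $Q=Q^\nu(\phi)$ vanishes on $\mathcal W$.* Write $M_r=M_r^\nu(0)$. The matrix $A_r-M_rp_r^\top$ has range in $\mathcal W$, so (b) gives $\mathcal V\subset\mathcal W$.

Let $\xi\in\mathcal W\cap\mathcal V^\perp$. By (a), the function $z\mapsto\xi\cdot\int\phi M_r^\nu(z)\,dr$ vanishes on $\operatorname{supp}\nu$. Its derivative at 0 therefore vanishes on the support of any tangent measure at 0, and hence on $\mathcal W$. By Lemma 6.2, $Q^\top\xi\perp\mathcal W$.

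By (6.7), both $M_r$ and $p_r$ are orthogonal to $\xi$. So $Q\xi=Q^\top\xi$, and this vector lies in $\mathcal W$. Thus $Q\xi=0$. Together with (b), this gives the following identity of measures, with values in the operators on $\mathcal W$:
$$(A_r-M_rp_r^\top)\,\frac{df(r)}{f(r)}=I_{\mathcal W}\,\frac{dr}r .\tag{6.8}$$

*Step 2: $\operatorname{supp}\nu=\mathcal W$.* Suppose not. Then some open ball of $\mathcal W$ misses the support and touches it at a point. A tangent measure at that point is carried by a half-space $\{y\in\mathcal W:\xi\cdot y\ge0\}$, with $|\xi|=1$. It is again minimal, and within this step we call it $\nu$. It does not charge the boundary, so $\xi\cdot M_r>0$ and $\xi\cdot p_r\ge0$.

By (6.8), $M_rp_r^\top$ is symmetric for $df$-almost every $r$. Hence $(\xi\cdot M_r)p_r=(\xi\cdot p_r)M_r$, and
$$M_r\cdot p_r=|M_r|^2\,\frac{\xi\cdot p_r}{\xi\cdot M_r}\ge(\xi\cdot M_r)(\xi\cdot p_r)\ge0 .$$
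Taking traces in (6.8) gives
$$d\log\frac{f(r)}{r^k}=M_r\cdot p_r\,\frac{df(r)}{f(r)} .\tag{6.9}$$
So $f(r)/r^k$ is nondecreasing. Since $f(r)\asymp r^u$ and $u\le k$, we obtain $u=k$.

It follows that $\nu$ has a bounded density on $\mathcal W$, and that the slab $\{y\in B(0,2r):\xi\cdot y\le\delta r\}$ has mass at most $C\delta r^k$. Fix $\delta$ small. Then $\xi\cdot M_s\ge\delta r/2$ for $s\in[r,2r]$. Also, since $f(2r)\ge2f(r)$,
$$\int_r^{2r}\xi\cdot p_s\,df(s)\ge\frac\delta{4r}\{f(2r)-f(r)-C\delta r^k\}\ge cr^{k-1}.$$
By (6.9), $\log(f(r)/r^k)$ increases by at least a fixed amount whenever $r$ doubles. This contradicts $f(r)\asymp r^k$.

*Step 3: $\nu$ is flat.* Full support gives $u=k$. By Step 1, applied to every $\nu_{z,1}$, the function $\int\phi M_r^\nu(z)\,dr$ has zero derivative throughout $\mathcal W$. Since $M_r^\nu(z)$ is continuous in $r$, it does not depend on $z\in\mathcal W$.

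Let $\Gamma(s)=\int_s^\infty tK(t)\,dt$, the shadow of $K$ in the terminology of [2]. The function $G_r(z)=\int\Gamma(|y-z|/r)\,\nu(dy)$ is bounded on $\mathcal W$, and its gradient is $r^{-2}f_r^\nu(z)M_r$. As $f_r^\nu$ is bounded below on $\mathcal W$, this forces $M_r=0$. So every $G_r$ is constant.

Up to normalization, $G_r$ is a mollification of $\nu$. Letting $r\to0$ shows that $\nu$ is translation invariant on $\mathcal W$. ☐

The last lemma serves for the positive results.

**Lemma 6.4.** *Let $K(1)=0$, let $x$ satisfy the bounds in (A1), and let $m$ be Lipschitz and differentiable at $x$. Suppose that, along a sequence with $b\to0$ and $h/b\to0$, we have $M_h(x)/h\to v$ and $b^{-u}\mu_{x,b}\to\nu$. If $\nu$ does not charge the unit sphere and is invariant under translation by multiples of $v$, then $(T_h-I)(T_b-I)m(x)=o(h)$.*

*Proof.* Let $m_0(y)=\nabla m(x)\cdot y$. As in (6.6),
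$$T_bm(x+w)-T_bm(x)=\int\{K(|y-w/b|)-K(|y|)\}\,\frac{m(x+by)-T_bm(x)}{f_b(x+w)}\,\mu_{x,b}(dy).$$
The function $K(|y|)$ is Lipschitz. It is continuously differentiable outside the origin and the unit sphere, which are $\nu$-null. Moreover, $\{m(x+by)-T_bm(x)\}/b$ converges locally uniformly to $m_0(y)-T_1^\nu m_0(0)$.

Hence the increment equals $g\cdot w+o(h)$, uniformly for $|w|\le h$, where $g$ is the gradient of $T_1^\nu m_0$ at 0. Invariance gives $T_1^\nu m_0(tv)=T_1^\nu m_0(0)+tm_0(v)$, so $g\cdot v=m_0(v)$. Therefore $(T_h-I)T_bm(x)$ and $(T_h-I)m(x)$ both equal $hm_0(v)+o(h)$. ☐

## 7. Proofs of the main results

We begin with a remark that is used twice. Suppose that $|\Delta_{h_j,b_j}(x)|\ge ch_j$ along a sequence with $b_j\to0$ and $h_j/b_j\to0$. Pass to a subsequence along which the integers $n_j=\lceil h_j^{-u-2}\rceil$ increase and the direction of $\Delta_{h_j,b_j}(x)$ converges. Use $(h_j,b_j)$ at sample size $n_j$, and any fixed admissible rule at the other sizes. By Lemma 6.1, the bootstrap then fails for every slope that is not orthogonal to the limiting direction.

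### 7.1. Proof of Theorem 3.1

*Part (ii).* By (F2), at almost every $x\in R$ all tangent measures are flat. Flat measures are symmetric and charge no sphere centred at 0. Hence $M_h(x)=o(h)$, which gives the statement on the bias. If $K(1)=0$, every subsequence has a further subsequence to which Lemma 6.4 applies with $v=0$. So (6.1) holds.

*Part (i).* Let $x$ satisfy (A1), (A2) and (F1), and suppose that
$$\Delta_{h,b}(x)/h\to0\quad\text{as }b\to0\text{ and }h/b\to0.\tag{7.1}$$
By the remark and (F2), it suffices to show that all tangent measures at $x$ are flat.

The set $\mathcal T=\operatorname{Tan}(\mu,x)$ is a regular family. Let $\mathcal V$ be the span of the limit points of $M_h(x)/h$ as $h\to0$. We check the hypotheses of Lemma 6.3 for $\nu=\lim\mu_j$, where $\mu_j=c_j\mu_{x,r_j}$.

If $\nu\{|y|=r\}=0$, then $M_r^\nu(0)=\lim M_{rr_j}(x)/r_j\in\mathcal V$. This is (a).

Given a limit point $v$, choose $h_j$ with $M_{h_j}(x)/h_j\to v$ and $t_j=h_j/r_j\to0$. Let $\pi_j$ be proportional to $K(|w|/t_j)\mu_j(dw)$. Its mean, divided by $t_j$, tends to $v$, and
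$$\frac1{t_j}\int\{M_r^{\mu_j}(w)-M_r^{\mu_j}(0)\}\,\pi_j(dw)=\frac{\Delta_{h_j,rr_j}(x)}{h_j}.\tag{7.2}$$
By (7.1), this tends to zero locally uniformly in $r$. Lemma 6.2 gives (b).

So $u$ is an integer, some tangent measure has $\dim\mathcal W(\nu)=u$, and every such measure is flat with $\mathcal V\subset\mathcal W(\nu)$. It remains to exclude $\dim\mathcal W(\nu)>u$, and we may assume $u<D$. Put
$$\Xi(\nu)=\frac{4\int yy^\top(1-|y|^2)_+\,\nu(dy)}{\int(1-|y|^2)_+^2\,\nu(dy)} .$$
Let $\Lambda(\nu)$ be the $(u-\dim\mathcal V+1)$-th largest eigenvalue of this quadratic form restricted to $\mathcal V^\perp$. Then $\Lambda$ is continuous, and it vanishes at the flat members of $\mathcal T$. We claim that
$$\nu\in\mathcal T,\quad\dim\mathcal W(\nu)>u\quad\Longrightarrow\quad\liminf_{r\to\infty}\Lambda(\nu_{0,r})\ge1.\tag{7.3}$$

Take $\xi\perp\mathcal V$ and $z\in\operatorname{supp}\nu$. By (6.7), the function
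$$w\mapsto\frac{\int\xi\cdot(y-w)(1-|y-w|^2)_+^2\,\nu_{0,r}(dy)}{\int(1-|y|^2)_+^2\,\nu_{0,r}(dy)}$$
vanishes at $0$ and at $z/r$. Its gradient at 0 is $(\Xi(\nu_{0,r})-I)\xi$, and its gradient is Lipschitz on the unit ball, uniformly in $r$. Hence $z^\top(\Xi(\nu_{0,r})-I)\xi=O(1/r)$.

By linearity this holds for all $z\in\mathcal W(\nu)$. So the form $\Xi(\nu_{0,r})$ tends to the identity on $\mathcal W(\nu)\cap\mathcal V^\perp$, whose dimension is at least $u-\dim\mathcal V+1$. The min–max principle gives (7.3).

Suppose now that some tangent measure has $\dim\mathcal W(\nu)>u$. By (7.3), the continuous function $\Lambda(r)=\Lambda(\mu_{x,r})$ exceeds $1/2$ at arbitrarily small $r$. Choose scales $r'_j\to0$ that produce a flat tangent measure, and let $r_j$ be the largest $r<r'_j$ with $\Lambda(r)=1/2$. Since $\Lambda(tr'_j)\to0$ locally uniformly in $t>0$, we have $r'_j/r_j\to\infty$.

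A tangent measure $\nu$ along $r_j$ then satisfies $\Lambda(\nu)=1/2$, and $\Lambda(\nu_{0,r})\le1/2$ for all $r\ge1$. The first property forces $\dim\mathcal W(\nu)>u$, and the second contradicts (7.3). ☐

### 7.2. Proof of Theorem 3.2

Let $\mathcal B=\{(h,b):h|\log h|^{\ell+1}\le b\le h^\theta\}$. Suppose that $\Delta_{h,b}(x)/h\to0$ as $h\to0$ within $\mathcal B$, for all $x$ in a set of positive measure. (Suprema over $\mathcal B$ are universally measurable in $x$.) By the remark, it suffices to deduce that $u$ is an integer. The difficulty is that only nearby scales can now be compared, so we first find a region in which the set of bias directions is stable.

By Egorov's theorem, there is a compact set $E_0$ of positive measure on which both this convergence and the bounds in (A1) are uniform. By the density theorem and Egorov's theorem, there are compact sets $E_0\supset E_1\supset\cdots$ of positive measure such that
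$$r^{-u}\mu(B(x,r)\setminus E_{i-1})\to0\quad\text{as }r\to0,\text{ uniformly in }x\in E_i .\tag{7.4}$$

Fix an integer $j$, and partition the unit ball into $N$ cells of diameter at most $1/j$. Put $L=|\log\rho|^{\ell+1}$ and $\rho_i=\rho L^{4i}$ for $0\le i\le N$. Choose $\rho$ so small that $\rho_N\le\min\{\rho^\theta,1/j\}$, and that the ratio in (7.4) is at most $1/j$ for $i\le N$ and $r\le\rho_N$.

For $x\in E_i$, let $\mathcal C_i(x)$ be the set of cells that contain $M_h(y)/h$ for some $y\in E_0\cap B(x,\rho_i)$ and some $h\in[\rho,\rho_i]$. This set is nonempty. Also, $\mathcal C_{i-1}(y)\subset\mathcal C_i(x)$ when $y\in E_{i-1}\cap B(x,\rho_i/2)$.

Start from a point of $E_N$, and move to such a $y$ whenever the inclusion is strict. This cannot happen $N$ times. So there are $i=i_j\ge1$ and $x_j\in E_i$ with
$$\mathcal C_{i-1}(y)=\mathcal C_i(x_j)\quad\text{for all }y\in H_j:=E_{i-1}\cap B(x_j,\rho_i/2).\tag{7.5}$$

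Put $r_j=\rho_iL^{-3/2}$ and let $j\to\infty$. Along a subsequence, $r_j^{-u}\mu_{x_j,r_j}$ converges to a measure $\nu_0$, and the closures of the unions of the cells in $\mathcal C_i(x_j)$ converge in Hausdorff distance to a set $\mathcal K$. Let $\mathcal V$ be the span of $\mathcal K$.

By (7.4), every point of $\operatorname{supp}\nu_0$ is a limit of points $(y_j-x_j)/r_j$ with $y_j\in H_j$. Hence $\nu_0(B(z,r))\asymp r^u$ uniformly on the support. The measures $c(\nu_0)_{z,r}$, with $z\in\operatorname{supp}\nu_0$, and their nonzero limits therefore form a regular family $\mathcal T$. By a diagonal argument, each $\nu\in\mathcal T$ is a subsequential limit of $c_j\mu_{y_j,r_j'}$, with $y_j\in H_j$ and $r_j'\in[\rho_iL^{-2},\rho_iL^{-1}]$.

For fixed $r$ and large $j$, the vector $M_{rr_j'}(y_j)/(rr_j')$ lies in a cell of $\mathcal C_i(x_j)$. This gives hypothesis (a) of Lemma 6.3.

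For (b), take $v\in\mathcal K$. By (7.5), there are $y_j'\in E_0\cap B(y_j,\rho_{i-1})$ and $h_j\in[\rho,\rho_{i-1}]$ with $M_{h_j}(y_j')/h_j\to v$. Since $\rho_{i-1}/r_j'\le L^{-2}\to0$, the measures $c_j\mu_{y_j',r_j'}$ also tend to $\nu$. For $r$ in a compact subset of $(0,\infty)$, the pair $(h_j,rr_j')$ eventually lies in $\mathcal B$. So (7.2), written at $y_j'$ and at scale $r_j'$, tends to zero by the uniformity on $E_0$. Lemma 6.2 gives (b).

Lemma 6.3 now shows that $u$ is an integer. ☐

### 7.3. Proof of Theorem 3.3

Let $S=\operatorname{supp}\mu$. Until the last line, constants depend only on $\mu$ and $K$. By a covering argument, the $\eta r$-neighbourhood of $S$ meets any interval of small length $r$ in Lebesgue measure at most $C\eta^{1-u}r$. So there is $\delta\in(0,1)$ with the following property.

**(G)** For $x\in S$ and small $r$, some $z\in S\cap[x-r,x]$ satisfies $(z-\delta r,z)\cap S=\emptyset$.

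Fix such $x$, $r$ and $z$. Whenever $x'\pm b\notin S$ and $f_b(x')>0$, the derivative of $M_b$ at $x'$ is $J(x',b)-1$, where
$$J(x',b)=\frac1{bf_b(x')}\int_{B(x',b)}\{y-x'-M_b(x')\}\operatorname{sgn}(y-x')\,\Big|K'\Big(\frac{|y-x'|}b\Big)\Big|\,\mu(dy).$$
For $b<\delta r$, all the mass of $B(z,b)$ lies to the right of $z$. So $M_b(z)\ge0$ and, if $z+b\notin S$,
$$J(z,b)\le b\,\partial_b\log f_b(z).$$

The right side is nonnegative. Since $f_b(z)$ is monotone in $b$ and of order $b^u$, its integral against $db/b$ over $[\delta r/(2L),\delta r/2]$ is at most $u\log L+C$. The values of $b$ in this interval with $\operatorname{dist}(z+b,S)<\eta r$ have $db/b$-measure at most $CL\eta^{1-u}$. Choosing $L$ large and then $\eta$ small, we find $b_0$ in the interval with
$$\operatorname{dist}(z\pm b_0,S)\ge\eta r,\qquad J(z,b_0)\le(1+u)/2 .$$

For $|x'-z|\le\eta'r$ and $|b-b_0|\le\eta'r$, with $\eta'$ small, the set $S\cap B(x',b)$ does not change. Moreover, $K'$ is uniformly continuous, and an interval of length $tr$ has mass at most $C(tr)^u$. So on this region $J$, as a function of $(x'/r,b/r)$, has a modulus of continuity that does not depend on $x$ or $r$. After decreasing $\eta'$, we have $J\le(3+u)/4$ there.

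Because $b_{n+1}/b_n\to1$, for small $r$ there is an $n$ with $|b_n-b_0|\le\eta'r$. As $r\to0$, we have $n\to\infty$ and $h_n/r\to0$. Hence, uniformly in $y\in S\cap B(z,\eta'r/2)$,
$$|\Delta_{h_n,b_n}(y)|\ge\frac{1-u}4\,|M_{h_n}(y)|-o(h_n).$$

Now apply (G) at scale $3h_n/\delta$. Each ball of that radius centred on $S$ contains a point $z'\in S$ with a gap of length $3h_n$ on its left. Fix $c_0$ small. For $y\in S\cap[z',z'+c_0h_n/4]$, all the kernel weight at $y$ lies to the right of $z'$, and at most half of it lies within $c_0h_n$ of $z'$. Thus $M_{h_n}(y)\ge c_0h_n/4$.

By packing disjoint balls, such points $y$ fill a fixed fraction of the mass of $B(z,\eta'r/2)$. Therefore, for a fixed $c>0$, the set $X_n=\{y\in S:|\Delta_{h_n,b_n}(y)|\ge ch_n\}$ satisfies $\mu(X_n\cap B(x,2r))\ge cr^u$.

Since $x\in S$ and the small radius $r$ were arbitrary, the complement of $\bigcup_{n\ge N}X_n$ has no density point, for any $N$. So almost every $\chi$ lies in infinitely many $X_n$. As $s_n\le C\sigma(\chi)h_n$, Lemma 6.1 completes the proof. ☐

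### 7.4. Proof of Proposition 4.1

By the Borel–Cantelli lemma, for almost every $x$ and all large $l$, each coordinate of $x$ is at distance at least $3^{-l-\sqrt l}$ from the multiples of $3^{-l}$. Fix such an $x$.

Call coordinate $i$ *active* at scale $3^{-t}$ if $\log_qt\in[i-\frac14,i+\frac54]$ modulo 4. If coordinate $i$ is inactive, all its digits with levels between $tq^{-1/4}$ and $tq^{1/4}$ are uniform on $\{0,1,2\}$. By the choice of $x$ and the product structure, any tangent measure along scales at which $i$ is inactive is invariant under translations in direction $i$.

Passing from $h$ to $b=h^\theta$ decreases $\log_qt$ by 2. So no coordinate is active at both scales. Also, at most two coordinates are active at any one scale.

Take a subsequence along which both active sets are constant, $M_h(x)/h\to v$, and the rescaled measures converge at both scales. Let $\nu$ be the limit at scale $b$. By symmetry, $v_i=0$ for each $i$ that is inactive at scale $h$. The other coordinates are inactive at scale $b$, so $\nu$ is invariant along $v$. Since $\nu$ is invariant in at least one direction, it charges no sphere. Lemmas 6.4 and 6.1 give validity.

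Finally, suppose that $M_{h_n}(x)=o(h_n)$ at a point satisfying (F1). Since $h_{n+1}/h_n\to1$ and $K$ is continuous, $M_r^\nu(0)=0$ for all $\nu\in\operatorname{Tan}(\mu,x)$ and all $r$. Lemma 6.3 with $\mathcal V=\{0\}$ would then make $u$ an integer, which it is not. ☐

## References

[1] Cao, R. (1991). Rate of convergence for the wild bootstrap in nonparametric regression. *Ann. Statist.*, **19** 2226–2231.

[2] Cheng, Y. (1995). Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Anal. Mach. Intell.*, **17** 790–799.

[3] Ferraty, F., Mas, A., and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects. *Aust. N. Z. J. Stat.*, **49** 267–286.

[4] Ferraty, F., Van Keilegom, I., and Vieu, P. (2010). On the validity of the bootstrap in non-parametric functional regression. *Scand. J. Statist.*, **37** 286–306.

[5] Härdle, W. and Marron, J.S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.*, **19** 778–796.

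[6] Krebs, J.T.N. (2018). The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. arXiv:1806.10196.

[7] Marstrand, J.M. (1964). The (φ, s) regular subsets of n-space. *Trans. Amer. Math. Soc.*, **113** 369–392.

[8] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

[9] Mattila, P. and Preiss, D. (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. *J. London Math. Soc.*, **52** 482–496.

[10] Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.*, **125** 537–643.

[11] Raña, P., Aneiros, G., Vilar, J., and Vieu, P. (2016). Bootstrap confidence intervals in functional nonparametric regression under dependence. *Electron. J. Stat.*, **10** 1973–1999.

[12] Rudin, W. (1991). *Functional Analysis* (2nd edition). McGraw-Hill.

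[13] Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

[14] Villa, M. (2022). A square function involving the center of mass and rectifiability. *Math. Z.*, **301** 3207–3244.
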